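# Tight Bounds for Minimizing the Inference Time of Colocated Mixture-of-Experts Models on Heterogeneous Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

When two Mixture-of-Experts (MoE) models share a GPU cluster, one can compute while the other communicates. Li et al. studied how to pair their experts and assign the pairs to GPUs so as to minimize inference time. For colocation on heterogeneous GPUs, the most general of their four scenarios, their system Aurora uses a heuristic with no worst-case guarantee.

This paper determines how well that scenario can be solved in their timing model. On any cluster of $n$ GPUs, a deterministic algorithm comes within a factor $1+\varepsilon$ of the optimal inference time in time $n^{O(1/\varepsilon^2)}$. With $k$ GPU types, a randomized algorithm finds the exact optimum in time $n^{k+O(1)}$. Both exponents are optimal up to a constant factor, under the Exponential Time Hypothesis and its randomized version respectively.

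If only communication time is minimized, the exponent falls to $O(\varepsilon^{-1}\log(1/\varepsilon))$. If the timing model is replaced by the length of the best unrestricted schedule, no approximation scheme exists unless P = NP, even on identical GPUs.

## 1 Introduction

An MoE layer sends each token to a few experts and then collects their outputs. When the experts sit on different GPUs, this takes two all-to-all communications, during which the GPUs have little to compute. A second model can use that idle time.

Li et al. [1] analyzed four scenarios: exclusive or colocated models, on homogeneous or heterogeneous GPUs. They state optimality theorems for three. In the fourth, *Colocating + Heterogeneous*, Aurora first pairs the experts without looking at the hardware and then assigns the pairs to GPUs. In their simulations the result averages $1.07$ times the optimum.

Three features make a guarantee difficult in this scenario. First, *the best pairing depends on the hardware*, and we show that Aurora's worst-case ratio is unbounded. Second, *traffic is two-dimensional*, because an expert may send and receive different amounts. Third, *inference time combines several bottlenecks*, which can lie on different GPUs. The approximation schemes we know for related pairing problems use scalar loads, a single bottleneck, and a bounded number of machine types (§7).

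In this paper, we replace the empirical factor $1.07$ by *a proved factor $1+\varepsilon$, for every $\varepsilon>0$ and every cluster*. For a fixed number of GPU types, such as the four simulated in [1], we compute the exact optimum in randomized polynomial time. We also prove matching lower bounds on the exponents of both running times.

The results rest on three observations. Once the bottleneck values are guessed, all but one of them only determine the weakest GPU that each expert may use. In a sweep from weak to strong GPUs, the experts still waiting can be summarized by $O(1/\varepsilon^2)$ counts. Finally, this many counts are needed, because the waiting experts can simulate $\Omega(1/\varepsilon^2)$ integer registers.

## 2 Preliminaries

We first describe the inputs (§2.1), then the inference time (§2.2), and then two facts used to build hard instances (§2.3).

### 2.1 Colocated MoE Inference

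**Models.** Models $a$ and $b$ have $n$ experts each. For $m\in\{a,b\}$, the integer $d^m_{ij}\ge0$ counts the tokens that the host of expert $i$ sends to expert $j$ in the first all-to-all. The second all-to-all reverses these flows. Expert $i$ has a *traffic vector* and a *token load*,

$$x_i^m=(s_i^m,r_i^m)=\Big(\sum_{j\ne i}d^m_{ij},\ \sum_{j\ne i}d^m_{ji}\Big),\qquad w_i^m=r_i^m+d^m_{ii}.$$

Traffic is *balanced* if $s_i^m=r_i^m$ for all experts. This is Case I of [1, §6.2]. Throughout, $\|\cdot\|$ is the maximum norm, and vectors are compared coordinatewise.

**GPUs.** GPU $g$ has bandwidth $B_g>0$ in each direction to a non-blocking switch, and speed $V_g>0$. The feed-forward network (FFN) of an expert with load $w$ takes time $w/V_g$ on it. As in [1], a faster GPU never has less bandwidth, so we assume

$$B_1\le\dots\le B_n,\qquad V_1\le\dots\le V_n.$$

The *type* of GPU $g$ is $(B_g,V_g)$. Gate and Aggregation times are given for each model and GPU. Their maxima over the GPUs are $G^m$ and $A^m$. Numbers are written in binary, and $|I|$ is the input length.

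**Deployments.** A *deployment* puts one expert of each model on each GPU. Write $x^m(g)$ and $w^m(g)$ for the data of the experts on $g$. The *profile* of the deployment is $(W,N^a,N^b,F^a,F^b)$, where

$$W=\max_g\frac{\|x^a(g)+x^b(g)\|}{B_g},\qquad N^m=\max_g\frac{\|x^m(g)\|}{B_g},\qquad F^m=\max_g\frac{w^m(g)}{V_g}.$$

Here $W$ is the *aggregated communication time*, the least time in which both first all-to-alls can finish. It is attained by sending each flow of size $d$ at the constant rate $d/W$, as in [2]. The two second all-to-alls also need time $W$, and $N^m$ is the corresponding time for model $m$ alone.

### 2.2 Inference Time

We use the timing model of [1, Table 2]. Following the discussion in [1, §6.2], we take the four all-to-alls to end at times $N^a$, $W$, $W+N^a$ and $2W$. The *inference time* $t$ is then given by

$$
\begin{aligned}
E_1&=\max(G^b,N^a)+F^a, & E_2&=\max(E_1,W)+F^b,\\
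E_3&=\max(E_2,W+N^a)+A^a, & t&=\max(E_3,2W)+A^b+G^a.
\end{aligned}\tag{1}
$$

Thus $t=\Phi(z)$, where $z$ is the profile and $\Phi$ is a maximum of affine functions with nonnegative coefficients. Consequently,

$$z'\le\lambda z\ \text{ and }\ \lambda\ge1\quad\Longrightarrow\quad\Phi(z')\le\lambda\,\Phi(z).\tag{2}$$

Our algorithms work for every polynomial-time computable $\Phi$ that satisfies (2). They therefore do not depend on this particular reading of the table.

For lower bounds we also consider the *schedule length* $t_{\rm sch}$ of a deployment. This is the least time in which both models can run Gate, first all-to-all, FFN, second all-to-all and Aggregation under the following rules:

- A phase starts only after the same model's previous phase has ended on all GPUs.
- A GPU computes for one model at a time.
- Flows go directly to their destinations, at any time-varying rates within the bandwidths.

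### 2.3 Two Basic Facts

**Lemma 2.1.** *Suppose that all Gate and Aggregation times are zero, and let $T$ be either $t$ or $t_{\rm sch}$. Then*

$$\max\big(F^a,\ F^b,\ W+\min(N^a,N^b)\big)\le T\le 2W+F^a+F^b.$$

*If traffic is balanced, then also $T\ge2W$.*

*Proof.* Equation (1) becomes $t=\max(N^a+F^a+F^b,\ W+F^b,\ W+N^a,\ 2W)$. Since $N^a\le W$, all claims hold for $t$.

For $t_{\rm sch}$, run both first all-to-alls together, then the FFNs in turn, then both second all-to-alls together. This gives the upper bound. In any schedule, the later first all-to-all ends no earlier than $W$, and its model $m$ then needs at least $N^m$ more time. The bounds $F^a$ and $F^b$ are immediate. With balanced traffic, a GPU $g$ attaining $W$ must send $2WB_g$ tokens in total. ∎

**Lemma 2.2.** *Let $(s_i,r_i)$ be nonnegative integer vectors with $\sum_i s_i=\sum_i r_i=Z$ and $s_i+r_i\le Z$ for all $i$. Then they are the traffic vectors of a nonnegative integer matrix with zero diagonal, which can be found in polynomial time.*

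*Proof.* Consider the transportation problem with supplies $s_i$, demands $r_j$, and allowed pairs $i\ne j$. Any two senders together reach all receivers. A single sender $i$ reaches demand $Z-r_i\ge s_i$. Hall's condition holds, so an integral maximum flow gives the matrix. ∎

## 3 Overview

**Optimization goal.** We seek a deployment that minimizes $t$. This requires choosing the pairs and their GPUs together.

**The cost of decoupling.** Take $n=4$ and integers $H>L\ge1$. In each model, two heavy experts exchange $H$ tokens in each direction, and two light experts exchange $L$. The bandwidths are $2L,2L,2H,2H$, and computation times are negligible.

Pairing heavy with heavy gives $W=1$. Aurora first minimizes the largest traffic of a pair [1, §7.2], so it pairs heavy with light and gets $W=(H+L)/(2L)$. By Lemma 2.1, its ratio tends to $(1+H/L)/2$ as the computation times vanish. This is unbounded, and it is already $1.75$ for the 100 and 40 Gbps links simulated in [1].

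Table 1 lists our results. Running times omit a factor $\mathrm{poly}(|I|)$.

| Objective | Setting | Ratio | Time | Theorem |
|---|---|---|---|---|
| $t$ | any cluster | $1+\varepsilon$ | $n^{O(1/\varepsilon^2)}$ | 4.2, tight by 6.1 |
| $t$ | balanced traffic | $1+\varepsilon$ | $n^{O(1/\varepsilon)}$ | 4.2 |
| $W$ | any cluster | $1+\varepsilon$ | $n^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ | 4.3 |
| $t$ | $k$ GPU types | exact | $n^{k+O(1)}$, randomized | 5.1, tight by 6.2 |
| $t_{\rm sch}$ | identical GPUs | below $19/18$ | NP-hard | 6.3 |

*Table 1. Results for two colocated models.*

## 4 Colocating Models on Arbitrary Clusters

In this section, the number of GPU types and the spread of their performance are unrestricted. We assume without loss of generality that $1/\varepsilon\ge2$ is an integer.

**Solution overview.** We reduce the objective to a feasibility problem (§4.1) and solve a rounded version of it exactly (§4.2). We then give a faster algorithm for communication time (§4.3).

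### 4.1 Reducing inference time to feasibility

If all traffic vectors are zero, sorting each model by token load minimizes both $F^a$ and $F^b$, and is optimal. We exclude this case, so every deployment has $W>0$.

The value $W$ is determined by two experts and a GPU. Each other profile entry is determined by one expert and a GPU. We can therefore list at most $n^{11}$ *targets*

$$\theta=(\theta_W,\theta_N^a,\theta_N^b,\theta_F^a,\theta_F^b),\qquad\theta_W>0,$$

among which every profile occurs.

Fix a target. The *capacity* of GPU $g$ is $c_g=\theta_WB_g$. The *release index* of expert $i$ of model $m$ is the least $g$ such that

$$\|x_i^m\|\le\min(\theta_W,\theta_N^m)\,B_g\quad\text{and}\quad w_i^m\le\theta_F^mV_g.\tag{3}$$

We discard the target if some expert has no release index. Because the GPUs are sorted, (3) holds exactly for the GPUs from the release index onward.

A deployment is *$\lambda$-feasible* if no expert is placed before its release index and $\|x^a(g)+x^b(g)\|\le\lambda c_g$ for all $g$.

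**Lemma 4.1.** *Let $\lambda\ge1$. Suppose a procedure returns a $\lambda$-feasible deployment whenever a $1$-feasible one exists. Then the best of its outputs over all targets has inference time at most $\lambda$ times the optimum.*

*Proof.* Let $\theta$ be the profile of an optimal deployment. That deployment is $1$-feasible for $\theta$. The procedure therefore returns a deployment with profile at most $\lambda\theta$. Apply (2). ∎

### 4.2 Finding a near-optimal deployment

**Theorem 4.2.** *In the Colocating + Heterogeneous scenario, a deployment with inference time at most $1+\varepsilon$ times the optimum can be found deterministically in time $n^{O(1/\varepsilon^2)}\mathrm{poly}(|I|)$. For balanced traffic, the time is $n^{O(1/\varepsilon)}\mathrm{poly}(|I|)$.*

No single rounding unit suits both weak and strong GPUs. Following the approach of Hochbaum and Shmoys to machines of different speeds [3], we let the unit grow with the capacity.

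*Proof.* By Lemma 4.1, it suffices to handle one target.

**1. Round the traffic.** Let $u_g$ be the largest number of the form $2^j$, $j\in\mathbb Z$, with $u_g\le\varepsilon c_g/2$. The *class* of a vector $x$ at $g$ is $[x]_g=\lfloor x/u_g\rfloor$, taken coordinatewise. Call a deployment *acceptable* if it respects the release indices and

$$u_g\,\big\|[x^a(g)]_g+[x^b(g)]_g\big\|\le c_g\quad\text{for all }g.\tag{4}$$

We round down, so every $1$-feasible deployment is acceptable. Each coordinate of a pair's traffic loses less than $2u_g\le\varepsilon c_g$, so every acceptable deployment is $(1+\varepsilon)$-feasible. It remains to find an acceptable deployment if one exists.

**2. Bound the number of states.** An expert is *waiting at $g$* if its release index is at most $g$ and it is not on GPUs $1,\dots,g-1$. By (3), it has $\|x\|\le c_g$. Since $u_g>\varepsilon c_g/4$, its class is one of at most $C=(4/\varepsilon+1)^2$ vectors. For balanced traffic we may take $C=4/\varepsilon+1$.

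A *state at $g$* records the number of waiting experts of each model in each class. There are at most $(n+1)^{2C}$ states at each GPU.

**3. Sweep the GPUs.** The ratio $u_{g+1}/u_g$ is a positive integer. Hence

$$[x]_{g+1}=\left\lfloor\frac{[x]_g}{u_{g+1}/u_g}\right\rfloor.\tag{5}$$

The state at $g$ and the two classes used on $g$ thus determine the state at $g+1$. Algorithm 1 explores these transitions.

> **Algorithm 1: Find an acceptable deployment**
>
> 1. Start from the state formed by the experts with release index 1.
> 2. For $g=1,\dots,n$, consider each reachable state at $g$. Try every pair of nonempty classes, one per model, that satisfies the inequality in (4), and decrease their two counts by one.
> 3. If $g<n$, merge classes by (5) and add the experts with release index $g+1$. Mark the result as reachable at $g+1$.
> 4. If some sequence of $n$ choices succeeds, replay it. On each GPU, place any waiting experts of the chosen classes.

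Every acceptable deployment gives a successful sequence. Conversely, (5) shows by induction that during a replay the waiting experts have exactly the recorded counts. The replay can therefore be carried out, and it produces an acceptable deployment. Each state has at most $C^2$ transitions, which gives the stated time. ∎

### 4.3 Minimizing aggregated communication time

Li et al. minimize $W$ on homogeneous clusters by bottleneck matching [1, §6.2]. On heterogeneous clusters, $W$ can be approximated with a nearly linear exponent, even for unbalanced traffic.

**Theorem 4.3.** *A deployment with $W$ at most $1+\varepsilon$ times the minimum can be found deterministically in time $n^{O(\varepsilon^{-1}\log(1/\varepsilon))}\mathrm{poly}(|I|)$.*

Define the *skew* of $(s,r)$ to be $|s-r|$. When two vectors are added, the one with the larger skew decides which coordinate of the sum is larger. If we process experts by skew, a half-filled GPU therefore needs to remember only one coordinate.

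*Proof.* **1. Prepare the input.** Try all $n^3$ candidates for the minimum $W^*$, and consider the correct one. Let $c_g$ be $W^*B_g$ rounded up to a power of $1+\varepsilon$.

For each traffic vector $x$, lower the smaller coordinate to $(1-\varepsilon)\|x\|$ if it exceeds that value, breaking ties arbitrarily. The result $\tilde x$ and its skew $\sigma$ satisfy

$$\tilde x\le x\le\tilde x/(1-\varepsilon),\qquad\varepsilon\|\tilde x\|\le\sigma\le\|\tilde x\|.\tag{6}$$

**2. Open and fill GPUs.** A *run* processes all $2n$ modified experts in a fixed order of nonincreasing skew. Each expert takes one of two actions.

- It *opens* an empty GPU $g$ with $c_g\ge\|\tilde x\|$. This leaves a *slot* $(m,j,y)$. Here $m$ is the other model, $j$ indexes a largest coordinate of $\tilde x$, and $y$ is $\max(c_g-\|\tilde x\|,\varepsilon c_g)$ rounded up to a power of $1+\varepsilon$.
- It *fills* a slot $(m,j,y)$, provided that it belongs to model $m$ and its $j$th coordinate is at most $y$.

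An optimal deployment gives a complete run. Conversely, a complete run gives a deployment. On each GPU, the opener has at least the skew of the filler, so coordinate $j$ of their sum is a largest one. This coordinate is at most $\|\tilde x\|+y\le(1+2\varepsilon)c_g$, where $\tilde x$ is the opener. By (6),

$$W\le\frac{(1+2\varepsilon)(1+\varepsilon)}{1-\varepsilon}\,W^*=(1+O(\varepsilon))W^*.$$

**3. Summarize partial runs.** Suppose the next expert has skew $\sigma>0$. All earlier experts have norm at least $\sigma$. Hence every GPU with $c_g<\sigma$ is empty, and every slot has $y\ge\varepsilon\sigma$.

All remaining experts have norm at most $\sigma/\varepsilon$. Call a slot *large* if $y\ge\sigma/\varepsilon$, and an empty GPU *large* if $c_g\ge2\sigma/\varepsilon$. A large slot accepts any remaining expert of its model. A large GPU can be opened by any remaining expert, and then leaves a large slot.

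Whether a partial run can be completed therefore depends only on the following counts:

- the number of large empty GPUs, and of large slots for each model;
- the number of empty GPUs of each capacity in $[\sigma,2\sigma/\varepsilon)$;
- the number of slots of each kind $(m,j,y)$ with $y\in[\varepsilon\sigma,\sigma/\varepsilon)$.

These are $O(\varepsilon^{-1}\log(1/\varepsilon))$ integers between $0$ and $n$. We extend partial runs one expert at a time and keep one run per summary. Once $\sigma=0$, all remaining vectors are zero and every partial run can be completed. Rescaling $\varepsilon$ finishes the proof. ∎

> ***Takeaway 1***
> - Inference time can be approximated arbitrarily well in polynomial time on every cluster.
> - The exponent is linear or nearly linear in $1/\varepsilon$ if traffic is balanced or only $W$ matters.

## 5 Colocating Models on Clusters with Few GPU Types

**Solution overview.** For a fixed target, we need a perfect matching of experts that uses each GPU type a prescribed number of times. We find it with the standard algebraic method for exact matching [4, 5].

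**Theorem 5.1.** *With $k$ GPU types, a deployment of minimum inference time can be found with probability at least $2/3$ in time $n^{k+O(1)}\mathrm{poly}(|I|)$.*

*Proof.* By Lemma 4.1, it suffices to find a $1$-feasible deployment for a given target. Let $n_\tau$ be the number of GPUs of type $\tau$. Call $(i,j,\tau)$ *admissible* if expert $i$ of model $a$ and expert $j$ of model $b$ both satisfy (3) on type $\tau$, and their summed traffic fits its capacity. With indeterminates $z_{ij\tau}$ and $y_\tau$, define the $n\times n$ matrix

$$M_{ij}=\sum_{\tau:\ (i,j,\tau)\text{ admissible}}z_{ij\tau}\,y_\tau.$$

Let $P(z)$ be the coefficient of $\prod_\tau y_\tau^{n_\tau}$ in $\det M$. Its terms correspond to perfect matchings with an admissible type on each pair and with type $\tau$ used $n_\tau$ times. Different choices give different monomials. So $P\not\equiv0$ exactly when a $1$-feasible deployment exists.

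Substitute independent uniform integers from $\{1,\dots,2n\}$ for the $z$ variables. A nonzero $P$ has degree $n$, so its value is nonzero with probability at least $1/2$ by the Schwartz–Zippel lemma [6]. The determinant is homogeneous in $y$. We can thus compute this value by setting $y_k=1$ and interpolating on $\{0,\dots,n\}^{k-1}$, one variable at a time. This takes time $(n+1)^{k-1}\mathrm{poly}(n)$.

To recover a deployment, go through the admissible triples and delete each one whose removal leaves $P\not\equiv0$. The surviving triples form a single solution. Repeating each test $O(\log n)$ times makes all tests correct with probability at least $2/3$. ∎

> ***Takeaway 2***
> - For any fixed number of GPU types, the exact optimum is computable in randomized polynomial time.

## 6 Limits of Optimizing Colocated Models

The Exponential Time Hypothesis (ETH) says that, for some $\delta>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$. By the sparsification lemma, it implies the same statement, with a smaller $\delta$, when $\nu$ counts variables plus clauses [7]. Theorems 6.1 and 6.2 extend to bounded-error algorithms if ETH is assumed for such algorithms.

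**Solution overview.** We show that the exponents $1/\varepsilon^2$ and $k$ are necessary (§6.1). We then show that Theorem 4.2 cannot extend to schedule length (§6.2).

### 6.1 Optimality of the exponents

**Theorem 6.1.** *Assume ETH. There is a constant $c>0$ such that, for every sufficiently small $\varepsilon>0$, no algorithm finds a deployment within a factor $1+\varepsilon$ of the minimum inference time in time $O(|I|^{c/\varepsilon^2})$. This holds even when all bandwidths are equal, and it also holds for $t_{\rm sch}$.*

The proof is in Appx. A. It uses the points of a $\Theta(1/\varepsilon)\times\Theta(1/\varepsilon)$ grid of traffic vectors as registers. Each register stores an integer as a number of waiting experts. Groups of increasingly fast GPUs then test linear equations on these integers without changing them.

**Theorem 6.2.** *Assume ETH. There is a constant $c>0$ such that, for every sufficiently large $k$, no algorithm finds a deployment of minimum inference time on clusters with at most $k$ types in time $O(|I|^{ck})$. This holds even for balanced traffic and equal speeds, and it also holds for $t_{\rm sch}$.*

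The proof is in Appx. B. There, experts are lattice points and GPU types are lattice directions. Each Boolean variable becomes an induced cycle, and its two perfect matchings represent its two values.

### 6.2 The role of the timing model

Equation (1) depends on the traffic only through its row and column sums. An unrestricted schedule can also exploit which experts communicate with each other.

**Theorem 6.3.** *For every $\lambda<19/18$, it is NP-hard to find a deployment whose schedule length is at most $\lambda$ times the minimum, even on identical GPUs.*

*Proof.* We reduce from Vertex Cover in graphs of maximum degree three, which is NP-complete [8]. Let the graph be $(U,E)$ with $|E|\ge2$, and let $q\le|U|$ be the allowed cover size. There are $n=|U|+2|E|$ GPUs of bandwidth 1.

Model $a$ has an expert for each vertex, an expert for each edge, and a helper for each edge. An edge expert exchanges one token in each direction with each endpoint, and two with its helper. Model $b$ has $|E|+q$ *idle* experts with no traffic. Its other experts, at least two, are *busy*: each sends three tokens to the next around a cycle.

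Gate and Aggregation each take time 0 for model $a$ and time 3 for model $b$. The common speed is so high that every FFN takes at most $\eta$, where $\lambda(12+2\eta)<38/3$.

Suppose there is a cover of size $q$. Put the idle experts with the edge experts and the cover. For each edge, select its flows to and from one endpoint in the cover. During $[0,3]$, run the Gate of $b$ and the unselected flows of $a$. During $[3,6]$, run the flows of $b$ and the selected flows of $a$. In each interval, a GPU sends and receives at most three tokens. Then run the two FFNs. Finally, repeat the two intervals in reverse order, with reversed flows and with Aggregation in place of Gate. The length is at most $12+2\eta$.

Now take any deployment. Call an edge expert *blocked* if it shares a GPU with a busy expert, or if all three of its communication partners do. If none is blocked, the other $q$ idle experts meet an endpoint or the helper of every edge. Replacing helpers by endpoints gives a cover of size at most $q$.

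Suppose some edge expert is blocked, and consider a schedule of length $12+\Delta$. All traffic of $b$ lies in the window $[3,9+\Delta]$. A GPU with a busy expert carries six tokens of $b$ in each direction, so it carries at most $\Delta$ tokens of $a$ in each direction in this window. The blocked expert must send eight tokens over the two all-to-alls. It sends at most $6$ outside the window and at most $3\Delta$ inside. Hence $\Delta\ge2/3$, and the length is at least $38/3$.

A $\lambda$-approximate deployment therefore yields a cover of size at most $q$ whenever one exists. ∎

> ***Takeaway 3***
> - Under ETH, the optimal exponent for approximating inference time is $\Theta(1/\varepsilon^2)$.
> - Under randomized ETH, the optimal exponent for exact optimization is $\Theta(k)$.
> - Unrestricted schedule length has no polynomial-time approximation scheme unless P = NP.

## 7 Related Work

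**MoE deployment.** The problem and its timing model are due to Li et al. [1]. Lina [9] colocates experts of a single model. More recent work gives guarantees for online expert placement by linear programming [10], token dispatch [11], and allocating GPUs to experts over time [12]. To our knowledge, none of these treats two interleaved models on a heterogeneous cluster.

**Machines with different speeds.** The scale-dependent rounding in §4.2 comes from Hochbaum and Shmoys [3]. Epstein and Levin [13] give approximation schemes with hierarchical eligibility constraints, which resemble our release indices. These problems have scalar jobs and do not require one job from each of two sets on every machine.

**Matching and bag constraints.** For scalar loads on identical machines, Haus [14] gives an approximation scheme for choosing one item from each of a fixed number of sets. Das and Wiese [15] and Grage, Jansen and Klein [16] allow any number of sets, called bags. Page and Solis-Oba [17] allow different machines when the numbers of bags and machine types are both constant. Theorem 4.2 handles arbitrarily many types, two traffic coordinates, and the combined objective (1).

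**Exact matching.** The determinant technique in §5 is classical [4, 5]. Kanellopoulos et al. [18] use exact matching in a similar way for a scheduling problem with few distinct deadlines. A preprint of Du [19] presents a deterministic algorithm for bipartite exact matching, which we do not use.

**Lower bounds.** Encoding blocks of Boolean variables by the integers of a narrow linear system is a known idea; see Fomin et al. [20]. Lemma A.1 is a version of it. Our contribution is the simulation of such systems by waiting experts, together with the lattice construction of Appx. B.

## 8 Conclusion

In the timing model of Li et al., the Colocating + Heterogeneous scenario has a polynomial-time approximation scheme, and it can be solved exactly for any fixed number of GPU types. Under the stated hypotheses, both exponents are optimal up to constant factors.

These are worst-case results, and we have not evaluated the algorithms experimentally. The instances behind Theorem 6.1 use a very wide range of speeds, so they do not rule out faster algorithms for mildly heterogeneous clusters. The best approximation ratio for unrestricted schedule length remains to be determined.

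# Appendix

## A Proof of Theorem 6.1

We encode 3-SAT as a system with few live variables, turn the system into a cluster, verify the construction, and compare running times. Let $T$ denote either $t$ or $t_{\rm sch}$.

### 1. Encode a formula with few live variables

A *$(K,R)$-system* is a list of equations of the form $\sum_{\xi\in S}\xi=\kappa$. Each $S$ is a nonempty set of variables, and all variables and constants range over $\{0,\dots,R\}$. A variable is *live* from the first equation containing it through the last. At most $K$ variables may be live at any equation.

**Lemma A.1.** *Fix $h\ge1$. From a 3-CNF formula on $\nu$ variables, one can construct in polynomial time an $(h+10,\,2^{\lceil\nu/h\rceil})$-system with $\mathrm{poly}(\nu)$ equations that is solvable exactly when the formula is satisfiable.*

*Proof.* Remove duplicate clauses, and repeat literals so that every clause has three. Put $\ell=\lceil\nu/h\rceil$ and $R=2^\ell$. Assign each Boolean variable its own binary digit in one of $h$ words $\omega_1,\dots,\omega_h$, each of length $\ell$.

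A relation $\zeta=\sum_{\xi\in S}\xi$ is expressed with a fresh variable $\bar\zeta$ by the two equations $\sum_{\xi\in S}\xi+\bar\zeta=R$ and $\zeta+\bar\zeta=R$.

To *read* a word $\omega$, take fresh variables and impose $z_0=0$. For $j=1,\dots,\ell$ in turn, impose

$$z_j'=z_{j-1},\qquad\beta_j+\bar\beta_j=1,\qquad z_j=z_{j-1}+z'_j+\beta_j.$$

Finally, impose $\omega=z_\ell$. These relations are solvable exactly when $\omega<2^\ell$, and then the $\beta_j$ are its binary digits.

Process the clauses in turn. For each literal, read its word, and retain the variable $\beta_j$ or $\bar\beta_j$ that equals 1 when the literal is false. Require the three retained variables and a fresh slack variable to sum to 2. This is possible exactly when the clause is satisfied.

At any equation, the live variables are among the $h$ words, three retained variables, and at most seven variables of the current step. ∎

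### 2. Build the cluster

Take a $(Q^2,R)$-system. Call the points $p\in\{0,\dots,Q-1\}^2$ *registers*. Assign registers greedily, so that variables live at the same equation have different registers.

All GPUs have bandwidth $B=2Q$, and Gate and Aggregation times are zero. Each register $p$ has five kinds of experts, with the following nonzero, nonnegative traffic vectors:

$$
\begin{aligned}
\text{model }a:\quad&X_p=2p+(1,0),\qquad Y_p=2p+(0,1),\\
\text{model }b:\quad&X'_p=(B,B)-X_p,\qquad Y'_p=(B,B)-Y_p,\qquad J_p=(B-1,B-1)-2p.
\end{aligned}
$$

We add experts and GPUs in numbered *stages*. A stage may have no GPUs. We *test* the equations in order, *create* each variable just before its first equation, and *delete* it just after its last.

Table 2 gives the stages of each operation. For a test of $\sum_{\xi\in S}\xi=\kappa$, we put $\kappa'=|S|R-\kappa$, and $p$ ranges over the registers of $S$.

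| Operation | New experts | New GPUs |
|---|---|---|
| Create in register $p$ | $R$ each of $X_p$, $Y_p$, $J_p$ | $R$ |
| Test, first stage | $R$ of each $X'_p$ | $\kappa$ |
| Test, second stage | $R$ of each $X_p$ | $\kappa'$ |
| Test, third stage | $R$ of each $Y'_p$ | $\kappa'$ |
| Test, fourth stage | $R$ of each $Y_p$ | $\kappa$ |
| Delete from register $p$ | $R$ of $J_p$ | $R$ |

*Table 2. The stages of the construction.*

One final stage makes the traffic realizable. It adds a mirror image of every expert so far, with the two coordinates exchanged, and doubles the number of GPUs. A mirror image is again of one of the five kinds, in the mirrored register. The final stage also adds four more GPUs and, in each model, two *full* experts with vector $(B,B)$ and two *idle* experts with vector $(0,0)$.

Each model now has one expert per GPU. In each register, the two models have equally many experts. In each model, total sending equals total receiving and is at least $2B$. Lemma 2.2 therefore supplies traffic matrices.

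Put $\Lambda=4B$. Choose the diagonal entries so that the experts of stage $i\ge1$ have token load $\Lambda^{2i}$. Give the GPUs of stage $i$ speed $\Lambda^{2i+1}$. An FFN takes time at most $1/\Lambda$ on a GPU of its own or a later stage, and at least $\Lambda$ on a GPU of an earlier stage.

Call a deployment *good* if $W\le1$ and no expert is on a GPU of an earlier stage than its own. Every deployment has $N^a=N^b=1$, because of the full experts. By integrality, $W>1$ implies $W\ge1+1/B$. Lemma 2.1 gives

$$T\le2+\frac1{2B}\ \text{ for good deployments},\qquad T\ge2+\frac1B\ \text{ for all others}.\tag{7}$$

### 3. Prove that a good deployment exists exactly when the system is solvable

Consider a good deployment. Each full expert must be paired with an idle one, which uses up all idle experts.

On any other GPU, let $p$ and $p'$ be the registers of the experts of $a$ and $b$. Since $W\le1$, we have $2p\le2p'+(1,1)$, and hence $p\le p'$. Summed over these GPUs, the two sides are equal. Thus $p=p'$ on every one of them. It follows that $X'_p$ is paired with $X_p$, that $Y'_p$ is paired with $Y_p$, and that $J_p$ is paired with $X_p$ or $Y_p$.

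The *pool* after a stage consists of the experts added so far that are placed on GPUs of later stages. We prove the following invariant by induction.

> Between operations, the pool consists of exactly $\xi$ copies of $X_p$ and $R-\xi$ copies of $Y_p$ for each created and undeleted variable. Here $p$ is its register and $\xi$ is a value fixed at its creation.

- **Create.** The only available experts of $b$ are the $R$ copies of $J_p$. The $R$ new GPUs take all of them, along with $R$ of the $2R$ new experts of $a$. The number of copies of $X_p$ left over defines $\xi$.
- **Test.** Each GPU of the first stage takes an $X'_p$, and hence an $X_p$ from the pool. So $\kappa\le\sum_{\xi\in S}\xi$. The first two stages have $|S|R$ GPUs in total. They take every $X'_p$, and thus exactly $R$ copies of each $X_p$, which restores the pool. In the same way, the last two stages give $\kappa'\le\sum_{\xi\in S}(R-\xi)$ and restore the pool. The two inequalities together give $\sum_{\xi\in S}\xi=\kappa$.
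- **Delete.** The $R$ copies of $J_p$ take the $R$ pooled experts of register $p$.

The values fixed at creation therefore solve the system.

Conversely, take a solution. At each creation, leave $\xi$ copies of $X_p$ and $R-\xi$ copies of $Y_p$ in the pool. At each test, form $\xi$ pairs $(X_p,X'_p)$ for each variable in the first stage, and $R-\xi$ in the second. Then form $R-\xi$ pairs $(Y_p,Y'_p)$ in the third stage, and $\xi$ in the fourth. The equation ensures that these numbers match the numbers of GPUs. At each deletion, pair the register's pooled experts with the copies of $J_p$. In the final stage, mirror all earlier pairs and pair full experts with idle ones. This deployment is good.

### 4. Compare the running times

Given a small $\varepsilon$, put $Q=\lfloor1/(10\varepsilon)\rfloor$ and $h=Q^2-10$, so that $h\ge1/(200\varepsilon^2)$. Apply Lemma A.1 and the construction above to a formula on $\nu$ variables.

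The ratio between the two bounds in (7) is $1+1/(8Q+1)>1+\varepsilon$. A $(1+\varepsilon)$-approximate deployment is therefore good exactly when the formula is satisfiable. Goodness is easy to check.

The instance has $n\le R\cdot\mathrm{poly}(\nu)$ GPUs, and its numbers have $\mathrm{poly}(\nu)$ bits. Hence $|I|\le2^{2\nu/h}\mathrm{poly}(\nu)$. It is built in time $2^{O(\nu/h)}\mathrm{poly}(\nu)$, with an absolute constant in the exponent. An algorithm with running time $O(|I|^{c/\varepsilon^2})$ would thus solve 3-SAT in time

$$2^{(400c+O(\varepsilon^2))\nu}\,\mathrm{poly}(\nu).$$

For sufficiently small $c$ and $\varepsilon$, this contradicts ETH. ∎

## B Proof of Theorem 6.2

We reduce from Positive 1-in-3-SAT. Each clause lists three distinct variables, of which exactly one must be true. The standard reduction from 3-SAT has linear size [21]. Under ETH, there is thus a $\delta>0$ such that instances with $\mu$ clauses cannot be solved in time $O(2^{\delta\mu})$. We assume that each of the $\nu$ variables occurs in some clause.

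### 1. Convert clauses to vectors

Put $h=\lfloor(k-4)/2\rfloor$, and split the clauses into $h$ groups of size at most $\lceil\mu/h\rceil$. Give each clause of group $i$ its own base-4 digit in coordinate $i$ of $\mathbb Z^h$.

Let $v_j$ have digit 1 at the clauses containing variable $j$, and 0 elsewhere. Let $v^*$ have digit 1 at every clause. Then $\sum_jv_j=3v^*$, and no subset sum has a carry. The formula is therefore satisfiable exactly when some subset of the $v_j$ sums to $v^*$. Write $L_j\ge1$ and $L^*$ for the coordinate sums of $v_j$ and $v^*$.

### 2. Convert vectors to lattice cycles

Work in the grid graph on $\mathbb Z^{h+2}$, with unit vectors $e_0,e_1,\dots,e_h,f$. A point is *even* or *odd* according to its coordinate sum. The *direction* of an edge is its odd endpoint minus its even endpoint.

For variable $j$, trace a cycle from the even point $6jf$ as follows:

1. For $i=1,\dots,h$ in turn, repeat the two steps $e_0,e_i$ exactly $v_{ji}$ times.
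2. Take three steps $f$.
3. Take the steps of the first part in reverse order, with opposite signs.
4. Take three steps $-f$.

The first and third parts are monotone paths, so they are induced. They lie at distance three from each other. The second and fourth parts lie at distance $2L_j\ge2$ from each other. Different cycles lie at distance at least three. The subgraph induced by all the points is therefore exactly the disjoint union of the cycles.

Cycle $j$ has $4L_j+6$ edges and two perfect matchings:

- The odd-numbered edges use each of the directions $\pm e_0$ exactly $L_j$ times.
- The even-numbered edges use each of the directions $\pm e_i$ exactly $v_{ji}$ times, for $1\le i\le h$.

In both matchings, the remaining edges are two of direction $f$ and one of direction $-f$.

Prescribe $v_i^*$ edges for each direction $\pm e_i$ with $i\ge1$, and $2L^*$ for each of $\pm e_0$. Prescribe $2\nu$ edges for $f$ and $\nu$ for $-f$. A perfect matching has these counts exactly when the cycles that use their even-numbered edges satisfy $\sum v_j=v^*$. So such a matching exists exactly when the formula is satisfiable.

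### 3. Convert points to experts

Let all coordinates of the points lie in $[0,M]$, and put $\Gamma=M+2$ and $H=\Gamma^{h+2}$. Define the linear map $\psi(z)=\sum_{i=0}^{h+1}z_i\Gamma^i$. Every point $p$ has $0\le\psi(p)<H$. If all entries of an integer vector $z$ have absolute value below $\Gamma$, then $\psi(z)=0$ implies $z=0$.

The instance consists of the following:

- for each even point $p$, an expert of $a$ with $s=r=w=2H-\psi(p)$;
- for each odd point $p'$, an expert of $b$ with $s=r=w=H+\psi(p')$;
- for each direction $e$, the prescribed number of GPUs of bandwidth $3H+\psi(e)$.

There are $n=6L^*+3\nu\ge4$ GPUs, and equally many experts in each model. All traffic values lie in $[H,2H]$, so Lemma 2.2 applies. Give every GPU speed $32H^2$, and set Gate and Aggregation times to zero. There are at most $2h+4\le k$ types.

The prescribed directions sum to $\nu f$. The sum of the odd points minus the sum of the even points is also $\nu f$, as any perfect matching shows. Total traffic in each direction therefore equals total bandwidth. Hence $W\le1$ holds exactly when every GPU is filled to its bandwidth. For a GPU of direction $e$ holding $p$ and $p'$, this means $\psi(p'-p-e)=0$, that is, $p'-p=e$. A deployment with $W\le1$ thus exists exactly when the formula is satisfiable.

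Every FFN takes time at most $1/(16H)$, and every bandwidth is below $4H$. By Lemma 2.1, deployments with $W\le1$ have $T\le2+1/(8H)$, and all others have $T\ge2+1/(2H)$. This holds for both $T=t$ and $T=t_{\rm sch}$. An optimal deployment therefore decides the formula.

Finally, $|I|\le2^{4\mu/h}\mathrm{poly}(\mu)$, and $h\ge k/3$ for $k\ge15$. The instance is built in time $2^{O(\mu/k)}\mathrm{poly}(\mu)$. An algorithm with running time $O(|I|^{ck})$ would decide the formula in time

$$2^{(12c+O(1/k))\mu}\,\mathrm{poly}(\mu).$$

For sufficiently small $c$ and large $k$, this contradicts ETH. ∎
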